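\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\TF}{\mathrm{TF}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\crk}{crk}
\DeclareMathOperator{\ncrk}{ncrk}
\DeclareMathOperator{\capa}{cap}

\begin{document}
\title{The Pre--Log of Diffuse Doubly--Dispersive MIMO Rayleigh Channels is a Non--Commutative Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time--continuous Gaussian channel with several antennas, wide--sense stationary uncorrelated Rayleigh scattering and arbitrary spatial correlation. The realization is known at both ends, and capacity is taken per time--frequency dimension in the Holsinger--Gallager model with independent blocks. Water--filling in time and frequency predicts that the pre--log is the generic rank of the transfer matrix. We show that for suitable correlations this is too small by a factor arbitrarily close to two, however small the spread. If the scattering has a density in delay and Doppler, the true pre--log is the non--commutative rank of the matrix space in which the transfer function takes its values. Under a quantitative diffuseness condition, with spread $\Delta\leq1$ and covariance fraction $\kappa$, we also give an operator scaling formula which is within $K(1+\log\frac1{\kappa\Delta})$ of the capacity at every signal--to--noise ratio. The constant $K$ is not explicit, but depends only on the numbers of antennas. The logarithmic order in $\Delta$ cannot be improved.
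\end{abstract}

\section{Introduction}
Holsinger \cite{holsinger} and Gallager \cite{gallager} obtained the capacity of a time--invariant Gaussian channel by restricting it to long intervals and applying the Kac--Murdock--Szeg\"o theorem \cite{kms}. The result is water--filling over the transfer function. A channel which disperses in both time and frequency has a time--varying transfer function $\sigma(x,\omega)$, and the natural guess is to water--fill over $x$ and $\omega$ jointly \cite{barbarossa}. For a stationary channel with $t$ inputs, $r$ outputs and power $s$ per input and dimension, the guess is
\begin{equation}
 C_\TF(s)=\E\sum_{k}\log_+(\ell\lambda_k),\qquad \E\sum_k(\ell-1/\lambda_k)_+=ts,
 \label{eq:tf}
\end{equation}
where the $\lambda_k$ are the eigenvalues of $\sigma^*\sigma$. This is also the flat fading formula, and it does not involve the spread.

For scalar channels, approximations of this kind have been analyzed in \cite{farrell,hammerich}. They are the usual starting point for underspread channels \cite{durisi}. A scalar cascade of time-- and frequency--selective fading was solved exactly in \cite{tulino}. Jung \cite{jung} studied whether time--frequency water--filling is the Holsinger--Gallager limit, and argued for it as a general principle. He stressed that the doubly--dispersive problem is non--commutative, and he singled out almost--periodic channels as an important further case.

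With several antennas the non--commutativity can change the leading term of the capacity. Let $U$ be a Doppler shift by $\nu_0$ and $V$ a delay by $\tau_0$, so that $UV=e^{2\pi i\theta}VU$ with $\theta=\tau_0\nu_0$. The three--path channel
\begin{equation}
 H=\begin{pmatrix}0&-V&U\\ V&0&-I\\ -U&I&0\end{pmatrix}
 \label{eq:example}
\end{equation}
is periodic in time and has finite delay. Its transfer matrix is skew--symmetric and has rank two everywhere, so water--filling over it gives $2\log s+O(1)$. But write the inputs as $f_2=Uf_1+g_2$ and $f_3=Vf_1+g_3$. Then the outputs are $(UV-VU)f_1-Vg_2+Ug_3$, $-g_3$ and $g_2$. For $\theta\notin\Z$ the operator $H$ is therefore invertible, and Lemma \ref{lem:szego}(c) below gives the capacity
\[
 3\log s+2\log|2\sin\pi\theta|+o(1),\qquad s\to\infty.
\]
An arbitrarily small spread has created a third spatial channel.\footnote{The scalar formula of \cite{jung} uses a symbol of $H^*H$ in place of $\sigma^*\sigma$. That version does not extend to matrices either. For the one--output channel $H=(I,U,V)$ with $0<\theta<1$, the Weyl symbol of $H^*H$ has eigenvalues $1+2\cos((\pi\theta+2\pi k)/3)$, $k=0,\pm1$. Two of them are positive.}

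With free variables in place of $U$ and $V$, \eqref{eq:example} is the standard example of a matrix whose non--commutative rank exceeds its ordinary rank \cite{fortin,dm2}. We show that this rank governs all Rayleigh channels with a scattering density.

\subsection{Main Results}
The statistics of the channel are given by a matrix--valued scattering measure $\Sigma$ on the delay--Doppler plane (Section \ref{sec:model}). Its total mass $\bar\Sigma\neq0$ is the covariance of the Gaussian matrix $\sigma$. Let $\cA\subseteq\C^{r\times t}$ be the range of $\bar\Sigma$, i.e.\ the support of $\sigma$. Its commutative and non--commutative ranks are
\begin{equation}
 \crk\cA=\max_{A\in\cA}\operatorname{rank}A,\qquad
 \ncrk\cA=\min_{\mathcal V\subseteq\C^t}\bigl(t-\dim\mathcal V+\dim\cA\mathcal V\bigr).
 \label{eq:ranks}
\end{equation}
Here $\mathcal V$ runs over subspaces, and $\cA\mathcal V$ is the span of all $Av$ with $A\in\cA$, $v\in\mathcal V$. Let $C(s)$ be the Holsinger--Gallager capacity per dimension with the channel known at both ends, defined in \eqref{eq:capdef}.

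\begin{theorem}\label{thm:prelog}
If $\Sigma$ is absolutely continuous with respect to Lebesgue measure on $\R^2$, then
\[
 \lim_{s\to\infty}\frac{C(s)}{\log s}=\ncrk\cA,\qquad\text{whereas}\qquad
 \lim_{s\to\infty}\frac{C_\TF(s)}{\log s}=\crk\cA .
\]
\end{theorem}

The density need not be smooth, its support may be arbitrarily small, and the spatial correlation may vary with delay and Doppler. The ratio of the two ranks lies in $[1,2)$. It equals $(2p+1)/(p+1)$ for the space of maps $v\wedge\cdot:\Lambda^p\C^{2p+1}\to\Lambda^{p+1}\C^{2p+1}$ \cite[Prop.~1.11, Thm.~1.15]{dm2}. So \eqref{eq:tf} can miss almost half of the capacity.

The gain has two prerequisites. The channel must disperse in both variables, since $C=C_\TF$ for time--invariant and for flat channels. Also, $\cA$ must not be spanned by rank--one matrices, as it is in the Kronecker model, since then the two ranks agree \cite{lovasz}.

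The second theorem replaces \eqref{eq:tf} at all powers. Put $\eta(X)=\E\,\sigma X\sigma^*$, $\eta^*(Y)=\E\,\sigma^*Y\sigma$ and
\begin{equation}
 \Psi(s)=\frac12\inf_{X,Y\succ0}\Bigl[\log\det\bigl(I_t+sX^{-1}\eta^*(Y)\bigr)+\log\det\bigl(I_r+sY^{-1}\eta(X)\bigr)\Bigr].
 \label{eq:psi}
\end{equation}
For a scalar channel of unit gain this is $\log(1+s)$. In general it is an operator scaling problem in the sense of \cite{gurvits,ggow}.

For $A\in\C^{r\times t}$ let $AA^\dagger$ denote the rank--one operator $\langle A,\cdot\rangle A$ on $\C^{r\times t}$. We call $\Sigma$ \emph{$(\Delta,\kappa)$--diffuse} if there are a centered, axis--parallel rectangle $R$ of area $\Delta$, points $z_j\in\R^2$ and matrices $A_j$, $1\leq j\leq rt$, such that
\begin{equation}
 \Sigma(dz)\geq\frac1\Delta\sum_jA_jA_j^\dagger\,1_{z_j+R}(z)\,dz,\qquad \sum_jA_jA_j^\dagger\geq\kappa\bar\Sigma .
 \label{eq:diffuse}
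\end{equation}
A fixed spatial covariance spread uniformly over a rectangle has $\kappa=1$. A sum of $n$ such clusters on translates of $R$, each with its own covariance, has $\kappa\geq 1/(nr^2t^2)$. To see this, split the covariances into rank--one terms and choose among them a basis of maximal volume.

\begin{theorem}\label{thm:gap}
There is a constant $K$, depending only on $r$ and $t$, such that for every $(\Delta,\kappa)$--diffuse $\Sigma$ with $\Delta,\kappa\in(0,1]$ and every $s>0$,
\[
 \Psi(s)-K\Bigl(1+\log\frac1{\kappa\Delta}\Bigr)\;\leq\;C(s)\;\leq\;\Psi(s)+\frac te .
\]
The lower bound is achieved with a white input. In particular $C(s)=\ncrk\cA\cdot\log s+O(1)$ as $s\to\infty$.
\end{theorem}

The dependence on $\Delta$ has the right order, by the following bound.

\begin{proposition}\label{prop:sharp}
Let $\Sigma$ be carried by a centered, axis--parallel rectangle of area $\Delta$, and let $\tr\bar\Sigma=1$. Then
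\[
 C(s)\leq\crk\cA\cdot\log(1+s)+(t-\crk\cA)\log(1+\pi s\Delta/2)+t/e .
\]
\end{proposition}

Take the skew--symmetric $3\times3$ matrices with uniform scattering. Then $\Psi(s)=3\log s+O(1)$ does not depend on $\Delta$, and so $\Psi(s)-C(s)\geq\log(1/\Delta)-O(1)$ for $s\geq1/\Delta$.

The same rank appears for deterministic almost--periodic channels. Below, $U_z$ is the time--frequency shift by $z$.

\begin{proposition}\label{prop:ap}
Let $A_1,\dots,A_l$ span $\cA$ and let $\rho=\ncrk\cA$. For Lebesgue--almost all gains $c_{i,a}\in\C$ and shifts $z_{i,a}\in\R^2$, the channel $H=\sum_{i\leq l}\sum_{a\leq\rho^2}c_{i,a}A_i\otimes U_{z_{i,a}}$ has capacity $\rho\log s+O(1)$ as $s\to\infty$.
\end{proposition}

The closest earlier results come from free probability, which describes non--separably correlated channels in a limit of large matrices \cite{rashidi}. Mai, Speicher and Yin \cite{msy} proved that $\sum A_j\otimes x_j$ has rank $\ncrk\cA$ when the $x_j$ are free semicircular elements. Mai and Speicher \cite{ms} expressed its Fuglede--Kadison determinant through Gurvits' capacity. Those results suggest the quantities in our theorems, but they do not apply here. Our antenna numbers are fixed, and independent scalar channels of small spread almost commute, so they are far from free. To our knowledge the non--commutative rank has not been identified before as the pre--log of a fading channel of finite spread.

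Section \ref{sec:model} fixes the model. Section \ref{sec:proofs} contains the proofs.

\section{System Model and Problem Statement}\label{sec:model}
We write $\|\cdot\|_2$ for $L_2$ and Hilbert--Schmidt norms and $\|\cdot\|$ for operator norms. Logarithms are natural. For a Hilbert--Schmidt operator $T$ put $F(T)=\log\det(I+T^*T)$. Multiplying $T$ by a contraction does not increase $F$, and
\begin{equation}
 |F(T)-F(T')|\leq\|T-T'\|_2\,(\|T\|_2+\|T'\|_2).
 \label{eq:lip}
\end{equation}
Since $e^{F(T)}=\sum_k\|\Lambda^kT\|_2^2$, the function $F$ is plurisubharmonic. Adding an independent circularly symmetric term to $T$ therefore does not decrease $\E F(T)$. For centered proper Gaussian matrices this gives
\begin{equation}
 \operatorname{Cov}T\leq\operatorname{Cov}T'\quad\Longrightarrow\quad\E F(T)\leq\E F(T').
 \label{eq:mono}
\end{equation}

\subsection{System Model}
For $z=(\tau,\nu)$ and $z'=(\tau',\nu')$ let $(U_zf)(x)=e^{2\pi i\nu(x-\tau/2)}f(x-\tau)$ and $[z,z']=\nu\tau'-\tau\nu'$. Then $U_zU_{z'}=e^{\pi i[z,z']}U_{z+z'}$.

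A scattering measure $\Sigma$ is a finite Borel measure on $\R^2$ whose values are positive semidefinite operators on $\C^{r\times t}$. Let $G$ be the centered proper Gaussian random measure with values in $\C^{r\times t}$, independent on disjoint sets, with covariance $\Sigma$. The channel \cite{bello} and its transfer function at $y=(x,\omega)$ are
\[
 H=\int G(dz)\otimes U_z,\qquad\sigma(y)=\int e^{2\pi i[z,y]}\,G(dz).
\]
The first expression is a Wiener integral when applied to a fixed signal. The noise is white and of unit level.

One use of the channel is its restriction $PHP$, where $P$ is an orthogonal projection of finite rank $N$ on $L_2(\R)$ applied at every antenna. A sequence of such projections is \emph{admissible} if $N\to\infty$ and $\|(1-P)U_zP\|_2^2=o(N)$ for every $z$.

The main example is the span of the first $N=\lfloor\alpha W\rfloor$ Fourier modes on $[0,\alpha]$, with duration $\alpha\to\infty$ and bandwidth $W\to\infty$. Up to a phase and an error $O(\alpha^{-1/2})$, the shift $U_z$ maps the $k$th mode to the normalized exponential of frequency $k/\alpha+\nu$ on $[0,\alpha]$. Its $l$th Fourier coefficient is $O(1/(1+|l-k-\alpha\nu|))$. Hence $\|(1-P)U_zP\|_2^2=O(W+\alpha+\log N)=o(N)$.

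\subsection{Problem Statement}
Let $\mu_P$ be $1/N$ times the expected counting measure of the $tN$ eigenvalues of $(PHP)^*PHP$. As in the preliminary model of \cite{jung}, different uses are independent. With channel knowledge at both ends, the Shannon capacity per dimension is then given by water--filling \cite{gv,telatar}. We study its limit
\begin{equation}
 C(s)=\lim\int\log_+(\ell_P\lambda)\,d\mu_P(\lambda),\qquad\int(\ell_P-1/\lambda)_+\,d\mu_P(\lambda)=ts,
 \label{eq:capdef}
\end{equation}
along an admissible sequence. The same definition applies to a deterministic $H$.

Two algebraic facts will be used.
\begin{itemize}
\item[(R1)] If the $A_j$ span $\cA$, then $\rho=\ncrk\cA$ is the rank of $\sum x_jA_j$ over the free skew field \cite{fortin}. In particular, some choice of $\rho$ rows and $\rho$ columns gives a space of $\rho\times\rho$ matrices of non--commutative rank $\rho$.
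\item[(R2)] If $k\times k$ matrices $B_i$ span a space of non--commutative rank $k$, then $\sum B_i\otimes X_i$ is invertible for some $k\times k$ matrices $X_i$ \cite[Thm.~1.8, Prop.~1.12]{dm1}. This builds on \cite{iqs}.
\end{itemize}

\section{Asymptotic Trace and Determinant Formulas}\label{sec:proofs}
Fact (R2) would give full rank if the paths commuted like $k\times k$ clock and shift matrices. Paths of small spread do not. We will show that full rank is certified by one polynomial in the commutation phases, and that such a polynomial cannot vanish on all phases that a diffuse channel offers. This produces a good channel with finitely many paths. Semicontinuity then gives Theorem \ref{thm:prelog}. For Theorem \ref{thm:gap} we connect the finite--path channel to the Rayleigh channel by a random analytic disc.

\subsection{Limits of Finite Sections}
The first lemma is a Szeg\"o theorem of the usual F{\o}lner type; compare \cite{bedos}. Let $\tr_0$ be the trace on finite sums of shifts with $\tr_0U_0=1$ and $\tr_0U_z=0$ for $z\neq0$.

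\begin{lemma}\label{lem:szego}
(a) Along every admissible sequence, $\mu_P$ converges weakly and in all moments to a measure $\mu_\Sigma$ which depends only on $\Sigma$.

(b) The map $\Sigma\mapsto\mu_\Sigma$ is weakly continuous and invariant under $(\tau,\nu)\mapsto(a\tau,\nu/a)$. If $\Sigma$ is carried by one axis, then $\mu_\Sigma$ is the expected eigenvalue counting measure of $\sigma^*\sigma$.

(c) For a deterministic finite sum $H=\sum B_j\otimes U_{z_j}$, the limit is the spectral measure of $H^*H$ with respect to $\tr\otimes\tr_0$.
\end{lemma}
\begin{proof}
Write $d\Sigma=\sum_aA_a(z)A_a(z)^\dagger\,d(\tr\Sigma)$ with $\sum_a\|A_a(z)\|_2^2=1$. By Wick's formula the $k$th moment of $\mu_P$ is
\[
 \sum_{\pi\in S_k}\int\frac1N\tr\prod_{i=1}^kPU_{z_i}^*PU_{z_{\pi(i)}}P\;dM_\pi(z_1,\dots,z_k).
\]
Here $M_\pi$ is a fixed contraction of $\Sigma^{\otimes k}$, of total variation at most $(\tr\bar\Sigma)^k$. The integrand is bounded by one. By admissibility the inner projections can be removed at a cost $o(1)$. The remaining product of shifts is a scalar, which is a continuous function of the numbers $[z_i,z_j]$ and equals one if they all vanish. So the moments converge, to limits bounded by $k!(\tr\bar\Sigma)^k$. Such moments determine the measure, and (a) and (b) follow.

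For (c) we need in addition that $\tr(PU_z)=o(N)$ for $z\neq0$. We have $\tr(PU_z)=e^{2\pi i[y,z]}\tr(U_yPU_y^*U_z)$, and $U_yPU_y^*-P$ has trace norm $o(N)$. Choose $y$ with $[y,z]=1/2$.
\end{proof}

Let $\mu$ be the limit measure. The power constraint in \eqref{eq:capdef} is continuous in $\ell$, and strictly increasing once it is positive. So the water levels converge, and $C(s)$ is the water--filling value of $\mu$. The rate of a white input is
\[
 J(s)=\int\log(1+s\lambda)\,d\mu(\lambda)=\lim\frac1N\E F(\sqrt s\,PHP).
\]
We add a subscript $\Sigma$ or $H$ where needed. For any power $p\geq0$ we have $\log\frac{1+p\lambda}{1+s\lambda}\leq\log_+\frac ps\leq\frac p{es}$. Hence
\begin{equation}
 J(s)\leq C(s)\leq J(s)+t/e .
 \label{eq:white}
\end{equation}
The pre--log of both quantities is $\chi(\Sigma)=\mu_\Sigma((0,\infty))$. By \eqref{eq:mono}, $J_\Sigma$ is monotone in $\Sigma$. Thus $\chi$ is monotone, lower semicontinuous, and unchanged when $\Sigma$ is multiplied by a positive number. In the same way $C_\TF$ has pre--log $\E\operatorname{rank}\sigma=\crk\cA$.

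\subsection{The Upper Bound}
\begin{lemma}\label{lem:upper}
For every $\Sigma$ we have $J(s)\leq\Psi(s)$. Moreover $\Psi(s)=\ncrk\cA\cdot\log s+O(1)$ as $s\to\infty$.
\end{lemma}
\begin{proof}
Let $X,Y\succ0$ act on the antenna indices, and let $T$ be a matrix. Put $\mathcal T=\left(\begin{smallmatrix}I&-T^*\\T&I\end{smallmatrix}\right)$, so that $\det\mathcal T=e^{F(T)}$. The diagonal blocks of $\mathcal T^*(X\oplus Y)\mathcal T$ are $X+T^*YT$ and $Y+TXT^*$. Fischer's inequality gives
\begin{equation}
 2F(T)\leq F(Y^{1/2}TX^{-1/2})+F(X^{1/2}T^*Y^{-1/2}).
 \label{eq:fischer}
\end{equation}
By \eqref{eq:lip} this extends to Hilbert--Schmidt operators. For $T=\sqrt s\,PHP$ we have $\E\,T^*YT\leq s\eta^*(Y)\otimes P$ and $\E\,TXT^*\leq s\eta(X)\otimes P$. Jensen's inequality now gives $J\leq\Psi$.

Let $\mathcal V$ attain the minimum $\rho$ in \eqref{eq:ranks}, let $\mathcal W=\cA\mathcal V$, and write $\Pi$ for orthogonal projections. Take $X=\Pi_{\mathcal V}+s^{-1}\Pi_{\mathcal V^\perp}$ and $Y=s^{-1}\Pi_{\mathcal W}+\Pi_{\mathcal W^\perp}$. For $s\geq1$, the matrices $X+s\eta^*(Y)$ and $Y+s\eta(X)$ are bounded by constant multiples of $X^{-1}$ and $Y^{-1}$. So $\Psi(s)\leq\rho\log s+O(1)$.

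Conversely, write $\bar\Sigma=\sum A_jA_j^\dagger$. By (R1) and (R2) there are $\rho\times\rho$ matrices $X_j$ with $\sum\|X_j\|^2\leq1$ such that $T=\sum A_j\otimes X_j$ has rank at least $\rho^2$. By Cauchy--Schwarz, $T^*YT\leq\eta^*(Y)\otimes I$ and $TXT^*\leq\eta(X)\otimes I$. So \eqref{eq:fischer} gives $\rho\Psi(s)\geq F(\sqrt s\,T)\geq\rho^2\log s-O(1)$.
\end{proof}

\subsection{Determinants on the Non--Commutative Torus}
Let $q=(q_{ij})_{i<j\leq m}$ be numbers of modulus one. The twisted group von Neumann algebra of $\Z^m$ is generated by unitaries with $u_iu_j=q_{ij}u_ju_i$. The monomials $u^a=u_1^{a_1}\cdots u_m^{a_m}$ are orthonormal for its trace $\tr_0$. For a square matrix $M$ over this algebra put $\log\Det M=(\tr\otimes\tr_0)\log|M|$. This determinant is multiplicative \cite{fk}, and $\log\Det$ is subharmonic along polynomial families \cite{brown}. Fischer's inequality holds for it by operator concavity of the logarithm.

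For $z=(z_1,\dots,z_m)$ put $q_{ij}(z)=e^{2\pi i[z_i,z_j]}$. If the $z_j$ are linearly independent over $\mathbb Q$, then $u_j\mapsto U_{z_j}$ preserves the relations and the trace. For $M=\sum B_j\otimes u_j$ and $H=\sum B_j\otimes U_{z_j}$, Lemma \ref{lem:szego}(c) then gives
\begin{equation}
 J_H(s)=\log\Det(I+sM^*M).
 \label{eq:JM}
\end{equation}

Now let the $B_j$ be $k\times k$. Fix $L=L(k,m)$ with $kL^m>(k-1)(L+1)^m$. Let $\cM(B;q)$ be the matrix of the map $f\mapsto Mf$ from $\C^k\otimes\operatorname{span}\{u^a:0\leq a_j<L\}$ to $\C^k\otimes\operatorname{span}\{u^a:0\leq a_j\leq L\}$. Each maximal minor of $\cM$ is a finite sum
\begin{equation}
 \Phi(B;q)=\sum_\beta\Phi_\beta(B)\,q^\beta,\qquad q^\beta=\prod_{i<j}q_{ij}^{\beta_{ij}},
 \label{eq:minor}
\end{equation}
with polynomials $\Phi_\beta$ and integer exponents bounded in terms of $k$ and $m$.

The next proof combines the dimension count used for amenable group algebras (see \cite{elek}) with the dominant--term argument from the theory of amoebas \cite{purbhoo}.

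\begin{lemma}\label{lem:det}
Let $\Phi$ be a maximal minor and let $\|B_j\|\leq b$ for all $j$. Then for every $q$,
\[
 \log\Det M\geq k\log|\Phi(B;q)|-K(k,m,b).
\]
\end{lemma}
\begin{proof}
We first treat a nonzero scalar polynomial $f=\sum f_au^a$ with $0\leq a_j\leq L$. Put $n=(L+1)^m$. We claim
\begin{equation}
 \log\Det f\geq\log\|f\|_2-K(n).
 \label{eq:scalar}
\end{equation}
Let $l(a)=\sum_ja_j(L+1)^{j-1}$ and $f(\zeta)=\sum f_a\zeta^{l(a)}u^a$. The exponents $l(a)$ are distinct and less than $n$. For $|\zeta|=1$ the map $u^a\mapsto\zeta^{l(a)}u^a$ is a trace--preserving automorphism. So $\log\Det(\zeta^nf(1/\zeta))$ is radial and subharmonic, and hence non--decreasing in $|\zeta|$. This gives
\[
 \log\Det f\geq\log\Det f(e^v)-nv\qquad(v\geq0).
\]
Two nonzero terms of $f(e^v)$ have norms within a factor $2n$ of each other only for $v$ in an interval of length at most $2\log2n$. There are fewer than $n^2/2$ pairs, so some $v\in[0,n^2\log2n]$ avoids all these intervals. For this $v$ the largest term is a unitary times a number $\varrho\geq\|f\|_2/\sqrt n$, and the other terms have total norm at most $\varrho/2$. Hence $\Det f(e^v)\geq\varrho/2$, which proves \eqref{eq:scalar}.

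Assume $\Phi\neq0$. The norm of $\cM$ is at most $mb$. By the Cauchy--Binet formula its least singular value $\delta$ is therefore at least a constant times $|\Phi|$. Fix $i\leq k$. The vanishing of all components of $Mf$ except the $i$th imposes $(k-1)(L+1)^m$ linear conditions on $kL^m$ unknowns. So there is a solution of unit norm. Its remaining component $g_i$ has $\|g_i\|_2\geq\delta$.

Take these $k$ solutions as the columns of a matrix $Z$. Then $MZ=\operatorname{diag}(g_1,\dots,g_k)$ and $\|Z\|\leq kL^{m/2}$. Multiplicativity of $\Det$ and \eqref{eq:scalar} complete the proof.
\end{proof}

\begin{lemma}\label{lem:minor}
Let $k\times k$ matrices $B_1,\dots,B_l$ span a space of non--commutative rank $k$. Consider the pencil with $m=lk^2$ coefficients $c_{i,a}B_i$, where $i\leq l$ and $a\leq k^2$. There is $q^0$, depending only on $k$ and $l$, such that some maximal minor is nonzero at $q^0$ for some $c$ with $|c_{i,a}|\leq1$.
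\end{lemma}
\begin{proof}
The monomials $W_1,\dots,W_{k^2}$ in the clock and shift matrices are unitary, commute up to phases, and form a basis of $\C^{k\times k}$. Attach $W_a$ to the index $(i,a)$, and let $q^0$ be the resulting commutation phases. By (R2), $\sum c_{i,a}B_i\otimes W_a$ is invertible for some $c$, which we scale into the unit polydisc.

For each $\zeta$ in the $m$--torus, $u_{i,a}\mapsto\zeta_{i,a}W_a$ defines a representation $\pi_\zeta$ of the polynomial algebra. The matrix $\pi_\zeta(M)$ is invertible for $\zeta$ near $(1,\dots,1)$. If $Mf=0$ for a polynomial vector $f$, then $\pi_\zeta(f)=0$ for these $\zeta$. Comparing the coefficients of the powers of $\zeta$ gives $f=0$. So $\cM$ is injective.
\end{proof}

\subsection{Independence of the Commutation Phases}
The $m(m-1)/2$ phases $q_{ij}(z)$ depend on only $2m$ real parameters. Nevertheless they satisfy no polynomial relation. We need two forms of this fact. The last step in the proof of (b) is an elementary inequality of Tur\'an type \cite{turan}.

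\begin{lemma}\label{lem:phases}
Consider a finite sum $\Phi(z)=\sum_\beta\varphi_\beta(z)\,q(z)^\beta$ on $E_1\times\dots\times E_m$, with $|\beta_{ij}|\leq D$.

(a) Let the $E_j\subset\R^2$ be bounded sets of positive measure. Let each $\varphi_\beta$ be a finite sum of products $f_1(z_1)\cdots f_m(z_m)$ of bounded measurable functions. If $\Phi=0$ almost everywhere, then every $\varphi_\beta=0$ almost everywhere.

(b) Let the $E_j$ be axis--parallel squares of side $h\leq1$ in arbitrary positions, and let the $\varphi_\beta$ be constants. Then $\sup|\Phi|\geq ch^K\max_\beta|\varphi_\beta|$, where $c>0$ and $K$ depend only on $m$ and $D$.
\end{lemma}
\begin{proof}
Both parts are proved by induction on $m$. The case $m=1$ is trivial. Put $z'=(z_2,\dots,z_m)$ and $\gamma=(\beta_{1j})_{j\geq2}$. The monomial $q(z)^\beta$ depends on $z_1$ only through $e^{2\pi i[z_1,w_\gamma]}$, where $w_\gamma=\sum_j\gamma_jz_j$.

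(a) Let $\psi_1,\dots,\psi_n$ be an orthonormal basis in $L_2(E_1)$ for the span of all first factors $f_1$. Consider the functions $\psi_l(z_1)e^{2\pi i[z_1,w_\gamma]}$, indexed by $(l,\gamma)$. Their Gram determinant is real--analytic in $z'\in\R^{2m-2}$, because $E_1$ is bounded. Along a ray on which the $w_\gamma$ are distinct it tends to one, by the Riemann--Lebesgue lemma. So these functions are linearly independent for almost every $z'$. Their coefficients in $\Phi$ therefore vanish almost everywhere. Each coefficient is a sum of the same form in $z'$, and the induction hypothesis applies.

(b) Write $\Phi=\sum_\gamma\Phi_\gamma(z')e^{2\pi i[z_1,w_\gamma]}$, with $n$ terms. Let $\gamma_0$ be the index that contains the largest coefficient, and let $\lambda_\gamma$ be the delay coordinate of $w_\gamma$. For $\gamma\neq\gamma_0$, the inequality $|\lambda_\gamma-\lambda_{\gamma_0}|<2\epsilon h$ holds on a fraction at most $4\epsilon$ of $E_2\times\dots\times E_m$. So for suitable $\epsilon,\epsilon'>0$ depending on $m$ and $D$, there are subsquares of side $\epsilon'h$ on whose product all these differences are at least $\epsilon h$. By induction this product contains a point $z'$ with $|\Phi_{\gamma_0}(z')|\geq ch^K\max|\varphi_\beta|$.

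Fix this $z'$ and any admissible $\tau_1$. Then $\Phi$ is an exponential sum $f(\nu_1)$ with frequencies $\lambda_\gamma$ on an interval of length $h$. For each $\gamma\neq\gamma_0$ apply
\[
 f\mapsto f(\cdot+\delta)-e^{2\pi i\lambda_\gamma\delta}f,\qquad\delta=\min\Bigl\{\frac hn,\frac1{2|\lambda_\gamma-\lambda_{\gamma_0}|}\Bigr\}.
\]
This removes the term $\gamma$, shortens the interval by at most $h/n$, and at most doubles the supremum. It multiplies the modulus of the term $\gamma_0$ by $2\sin(\pi|\lambda_\gamma-\lambda_{\gamma_0}|\delta)\geq\min\{4\epsilon h^2/n,2\}$. After $n-1$ steps only that term is left.
\end{proof}

\subsection{The Pre--Log}
\begin{proof}[Proof of Proposition \ref{prop:ap}]
By \eqref{eq:ranks}, $PHP$ has rank at most $\rho N$. So $J(s)\leq\rho\log(1+s\|H\|^2)$. For the lower bound pass to the $\rho\times\rho$ submatrix from (R1). This does not increase $J$. By Lemmas \ref{lem:minor} and \ref{lem:phases}, some minor is a nonzero real--analytic function of $(c,z)$. For almost all $(c,z)$ it does not vanish and the shifts are independent over $\mathbb Q$. Then \eqref{eq:JM} gives $J(s)\geq\rho\log s+2\log\Det M$, and $\Det M>0$ by Lemma \ref{lem:det}. Now use \eqref{eq:white}.
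\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prelog}]
By Lemma \ref{lem:upper} it remains to show $\chi(\Sigma)\geq\rho=\ncrk\cA$. By (R1) we may assume $r=t=\rho$. Write $\Sigma(z)$ for the density. Applying $\Sigma(z)^{1/2}$ to the matrix units gives measurable fields $a(z)$ with $\sum_aa(z)a(z)^\dagger=\Sigma(z)$. Their essential ranges span $\cA$. Choose a basis of $\cA$ from these essential ranges and apply Lemma \ref{lem:minor}.

We obtain a minor $\Phi$, numbers $c_j$, fields $a_j$ (with repetitions), and points $B_j$ in the essential range of $a_j$, for $j\leq m$. For some $\beta$ they satisfy $\Phi_\beta(c_1B_1,\dots,c_mB_m)\neq0$. By continuity there are bounded sets $E_j$ of positive measure, with $a_j$ bounded on $E_j$, such that $\Phi_\beta(c_1a_1(z_1),\dots,c_ma_m(z_m))\neq0$ on $\prod E_j$. By Lemma \ref{lem:phases}(a),
\begin{equation}
 \Phi\bigl(c_1a_1(z_1),\dots,c_ma_m(z_m);q(z)\bigr)\neq0
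 \label{eq:nonzero}
\end{equation}
on a set of positive measure. Choose $z$ in this set such that the $z_j$ are independent over $\mathbb Q$ and each $z_j$ is a Lebesgue point of $a_ja_j^\dagger$.

The measure $\Sigma_0=\sum_ja_j(z_j)a_j(z_j)^\dagger\delta_{z_j}$ describes the channel $\sum\xi_ja_j(z_j)\otimes U_{z_j}$ with independent standard Gaussians $\xi_j$. The left side of \eqref{eq:nonzero} is a nonzero polynomial in $c$, so it is almost surely nonzero at $c=\xi$. By Lemma \ref{lem:det} the determinant is then positive, so the spectral measure has no atom at zero. Hence $\chi(\Sigma_0)=\rho$.

Finally let
\[
 \Sigma_\epsilon(dz)=\frac1{\pi\epsilon^2}\sum_ja_j(z)a_j(z)^\dagger\,1_{\{|z-z_j|<\epsilon\}}\,dz .
\]
For small $\epsilon$ the discs are disjoint, so $\pi\epsilon^2\Sigma_\epsilon\leq\Sigma$. Also $\Sigma_\epsilon\to\Sigma_0$ weakly. Therefore $\chi(\Sigma)\geq\liminf\chi(\Sigma_\epsilon)\geq\chi(\Sigma_0)=\rho$.
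\end{proof}

\subsection{Localization in Time and Frequency}
The last step loses all control of the constant term. To keep it we use Gaussian pulses. Let $\phi(x)=2^{1/4}e^{-\pi x^2}$, $\phi_y=U_y\phi$ and $e_z(y)=e^{2\pi i[z,y]}$. The anti--Wick operator with symbol $a$ is $\Op(a)=\int a(y)\langle\phi_y,\cdot\rangle\phi_y\,dy$. The following are standard:
\begin{equation}
 \Op(e_z)=e^{-\pi|z|^2/2}U_z,\quad
 |\langle\phi_y,\phi_{y'}\rangle|=e^{-\pi|y-y'|^2/2},\quad
 \|Z\Op(a)\|_2^2\leq\int|a(y)|^2\|Z\phi_y\|_2^2\,dy .
 \label{eq:aw}
\end{equation}
The inequality holds for bounded $Z$, because $f\mapsto\langle\phi_y,f\rangle$ is an isometry into $L_2(\R^2)$. We also use its adjoint form.

For $T:\C^t\otimes L_2\to\C^r\otimes L_2$, regard $T\phi_y$ as an operator on $\C^t$. Jensen's inequality gives the Berezin--Lieb inequality \cite{berezin,lieb}
\begin{equation}
 F(T)\leq\int F(T\phi_y)\,dy .
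 \label{eq:bl}
\end{equation}

Let $Q$ run through squares with $|Q|\to\infty$. Put $S=\Op(1_Q)$, and let $P$ be the spectral projection of $S$ for $[1/2,1]$. Then
\begin{equation}
 \int_Q\|(1-P)\phi_y\|_2^2\,dy+\int_{Q^c}\|P\phi_y\|_2^2\,dy\leq2\tr(S-S^2)=2\int_Q\int_{Q^c}e^{-\pi|y-y'|^2}dy\,dy'=o(|Q|).
 \label{eq:loc}
\end{equation}
In particular $N=|Q|+o(|Q|)$. Splitting $e_z=e_z1_Q+e_z1_{Q^c}$ in \eqref{eq:aw} shows that these projections are admissible. We use them from now on.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
By Lemma \ref{lem:szego}(b) we may assume that the rectangle is a square, on which $|z|^2\leq\Delta/2$. Apply \eqref{eq:bl} to $\sqrt s\,HP$. By \eqref{eq:lip} and \eqref{eq:loc}, we may replace $P\phi_y$ by $1_Q(y)\phi_y$ at an expected cost $o(|Q|)$. Since $U_y^*HU_y$ has the law of $H$, we get $J(s)\leq\E F(\sqrt s\,H\phi)$.

Write $H\phi=\tilde\sigma\otimes\phi+Z$ with $\tilde\sigma=\int\langle\phi,U_z\phi\rangle\,G(dz)\in\cA$. Then $\E\|H\phi\|_2^2=1$ and
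\[
 \E\|Z\|_2^2=\int(1-e^{-\pi|z|^2})\,d(\tr\Sigma)\leq\pi\Delta/2 .
\]
All but the first $\crk\cA$ singular values of $H\phi$ are at most $\|Z\|_2$. Jensen's inequality and \eqref{eq:white} give the claim.
\end{proof}

\subsection{From Finitely Many Paths to Diffuse Scattering}
From now on $d=r+t$, and $K$ denotes constants that depend only on $r$ and $t$. The $o(\cdot)$ terms refer to $|Q|\to\infty$ with all other data fixed.

\begin{lemma}\label{lem:transfer}
Let $h\leq1$ and $\Sigma(dz)=h^{-2}\sum_{j\leq rt}A_jA_j^\dagger1_{z_j+R}(z)\,dz$ with $R=[-h/2,h/2]^2$. Let
\begin{equation}
 H_0=\sum_{j\leq rt}\sum_{l\leq d^2}c_{jl}\,A_j\otimes U_{z_j}U_{w_{jl}},\qquad|c_{jl}|\leq1,\quad w_{jl}\in[-h/4,h/4]^2 .
 \label{eq:H0}
\end{equation}
Then, with an absolute constant $c_0\in(0,1)$,
\[
 c_0\bigl(\Psi(1)-J_\Sigma(1)\bigr)\leq\Psi(1)-J_{H_0}(1)+K .
\]
\end{lemma}
\begin{proof}
We cut $H_0$ into pieces located in different time--frequency cells and give each piece a complex weight.

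Fix $p=\int\check p(w)e_w\,dw$, where $\check p$ is a Gevrey function of order $3/2$ supported in $[-1/4,1/4]^2$, with $\check p(0)=1$. Then $|p(y)|\leq Ke^{-|y|^{1/2}}$. By Poisson summation, $\sum_{k\in\Z^2}p(y-k)=1$. Put $p_k(y)=p(hy-k)$, $\Lambda=\{1,\dots,n\}^2$ and $Q=[0,n/h]^2$. Let $b_j=\sum_lc_{jl}e^{\pi|w_{jl}|^2/2}e_{w_{jl}}$, so that $|b_j|\leq K$ and $H_0=\sum_jA_j\otimes U_{z_j}\Op(b_j)$. For $g\in\C^\Lambda$ define
\[
 p_g=\sum_{k\in\Lambda}g_kp_k,\qquad O_j=U_{z_j}\Op(b_jp_g),\qquad T(g)=\sum_jA_j\otimes O_j .
\]
The operator $T(g)$ is Hilbert--Schmidt and linear in $g$. We estimate $F(T(g))$ for three kinds of weights, and then join the estimates.

\emph{1) Constant weights.} For $g\equiv1$ we have $\|p_g-1_Q\|_2^2=o(|Q|)$ and
\[
 \Op(b_jp_g)-\Op(b_j)P=\Op(b_j(p_g-1_Q))+\Op(b_j1_Q)(1-P)-\Op(b_j1_{Q^c})P .
\]
By \eqref{eq:aw}, \eqref{eq:loc} and admissibility, $\|T(1)-PH_0P\|_2^2=o(|Q|)$. So \eqref{eq:lip} gives
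\begin{equation}
 F(T(1))=|Q|\,J_{H_0}(1)+o(|Q|).
 \label{eq:center}
\end{equation}

\emph{2) Independent uniform phases.} Let the $g_k$ be independent and uniform on the unit circle. Let the $\xi_k$ be independent centered proper Gaussians, scaled so that $\E\log|\xi_k|=0$. The mean of a plurisubharmonic function over a torus is a convex function of the logarithms of the radii. Hence $\E F(T(g))\leq\E F(T(\xi))$.

The function $\E|p_\xi|^2$ is bounded, and its integral over $Q^c$ is $o(|Q|)$. Also $Q+z_j$ differs from $Q$ by a set of measure $o(|Q|)$. So \eqref{eq:aw} and \eqref{eq:loc} give $\E\|T(\xi)-PT(\xi)P\|_2^2=o(|Q|)$.

Next we compare the covariances of $PT(\xi)P$ and $PHP$. Let $\Theta=P\Theta P$ be a test matrix, and put $\psi_j(z)=\langle\Theta,A_j\otimes U_z\rangle$. Since $p_k=\int\check p(w)e^{-2\pi i[w,k]}e_{hw}\,dw$, we have
\[
 \langle\Theta,A_j\otimes U_{z_j}\Op(e_{w_{jl}}p_k)\rangle=\int m_{jl}(w)\,\psi_j(z_j+w_{jl}+hw)\,e^{-2\pi i[w,k]}\,dw ,
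\]
where $|m_{jl}|\leq|\check p|$ and $m_{jl}$ does not depend on $k$. By Bessel's inequality, the squared moduli of these numbers sum over $k$ to at most $Kh^{-2}\int_{z_j+R}|\psi_j|^2$. Summing over $j$ and $l$ with Cauchy--Schwarz gives
\[
 \E|\langle\Theta,T(\xi)\rangle|^2\leq Kh^{-2}\sum_j\int_{z_j+R}|\psi_j|^2=K\,\E|\langle\Theta,PHP\rangle|^2 .
\]
Now use \eqref{eq:mono}, \eqref{eq:lip} and $J_\Sigma(K)\leq J_\Sigma(1)+t\log K$. We obtain
\begin{equation}
 \E F(T(g))\leq|Q|\,(J_\Sigma(1)+K)+o(|Q|).
 \label{eq:slit}
\end{equation}

\emph{3) Large weights.} Let the $\vartheta_k$ be independent real variables with density proportional to $(\sin(\vartheta/10)/\vartheta)^{10}$. Let $g$ be any random weights with $|g_k|\leq e^{2|\vartheta_k|}$. Put
\[
 \varrho_k=|hy-k|^{1/2},\qquad v(y)=\sum_{k\in\Lambda}e^{2|\vartheta_k|-\varrho_k},\qquad
 \Omega(y)=\sum_j\bigl(\|O_j\phi_y\|_2^2+\|O_j^*\phi_y\|_2^2\bigr).
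\]
As $h\leq1$, we have $|hy'-k|^{1/2}\geq\varrho_k-|y-y'|^{1/2}$. Thus \eqref{eq:aw} gives
\[
 \|O_j\phi_y\|_2\leq K\int|p_g(y')|\,e^{-\pi|y-y'|^2/2}\,dy'\leq Kv(y).
\]
Likewise $\|O_j^*\phi_y\|_2\leq Kv(y-z_j)$. Furthermore
\[
 v(y)\leq\Bigl(\sum_ke^{-\varrho_k/2}\Bigr)\exp\sum_k(2|\vartheta_k|-\varrho_k/2)_+ .
\]
The first factor is bounded, and $\E(2|\vartheta|-\varrho/2)_+\leq K(1+\varrho)^{-8}$. Therefore
\[
 \E\log(1+Kv(y)^2)\leq K\sum_{k\in\Lambda}(1+|hy-k|)^{-4}.
\]
By subadditivity of $\log(1+\cdot)$, it follows that $\E\log(1+\Omega(y))\leq K$ everywhere, and that its integral over $Q^c$ is $o(|Q|)$.

Fix $X,Y\succ0$. By Cauchy--Schwarz, $(T\phi_y)^*Y(T\phi_y)\leq\Omega(y)\eta^*(Y)$ and $(T^*\phi_y)^*X(T^*\phi_y)\leq\Omega(y)\eta(X)$. So \eqref{eq:fischer} and \eqref{eq:bl} give
\[
 2F(T(g))\leq\int\Bigl[\log\det\bigl(I+\Omega X^{-1}\eta^*(Y)\bigr)+\log\det\bigl(I+\Omega Y^{-1}\eta(X)\bigr)\Bigr]dy .
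\]
On $Q$ we bound the integrand by its value at $\Omega=1$ plus $d\log(1+\Omega)$. On $Q^c$ we bound it by a multiple of $\log(1+\Omega)$, with a factor independent of $n$. Choose $X,Y$ within $1$ of the infimum in \eqref{eq:psi}. Then, uniformly over all such weights,
\begin{equation}
 \E F(T(g))\leq|Q|\,(\Psi(1)+K)+o(|Q|).
 \label{eq:circle}
\end{equation}

\emph{4) The analytic disc.} For $\zeta\in\C$ let $g_k(\zeta)=e^{i\vartheta_k\zeta}$. At $\zeta=0$ all weights equal one. The characteristic function of $\vartheta_k$ vanishes outside $(-1,1)$. So for every real $\zeta$ with $|\zeta|\geq1$, the $g_k(\zeta)$ are independent and exactly uniform on the unit circle. For $|\zeta|=2$ they satisfy the bound in step 3.

For each realization, $\zeta\mapsto F(T(g(\zeta)))$ is continuous, non--negative and subharmonic. Consider the disc $|\zeta|<2$ with the slits $[-2,-1]$ and $[1,2]$ removed. The value at $0$ is at most the boundary average with respect to harmonic measure \cite{ransford}. Let $c_0\in(0,1)$ be the harmonic measure of the slits. Take expectations, insert \eqref{eq:center}, \eqref{eq:slit} and \eqref{eq:circle}, divide by $|Q|$ and let $n\to\infty$. This gives
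\[
 J_{H_0}(1)\leq c_0\,(J_\Sigma(1)+K)+(1-c_0)\,(\Psi(1)+K),
\]
which is the claim.
\end{proof}

\subsection{Combining the Estimates}
It remains to find a good $H_0$, uniformly in the matrices $A_j$. We use operator scaling \cite{gurvits,ggow} to reduce this to a compact family.

\begin{lemma}\label{lem:witness}
In the setting of Lemma \ref{lem:transfer}, there is a channel $H_0$ of the form \eqref{eq:H0} with $J_{H_0}(1)\geq\Psi(1)-K(1+\log(1/h))$.
\end{lemma}
\begin{proof}
Gurvits' capacity of a tuple of $d\times d$ matrices is $\capa(B)=\inf_{Z\succ0}\det(\sum B_i^*ZB_i)/\det Z$. Let $\hat A$ be the tuple of the $2+2rt$ matrices
\[
 \begin{pmatrix}I_t&0\\0&0\end{pmatrix},\quad
 \begin{pmatrix}0&0\\0&I_r\end{pmatrix},\quad
 \begin{pmatrix}0&0\\A_j&0\end{pmatrix},\quad
 \begin{pmatrix}0&A_j^*\\0&0\end{pmatrix}.
\]
Assign to them the centers $0$, $0$, $z_j$ and $-z_j$, respectively. If $Z$ has diagonal blocks $X$ and $Y$, then
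\[
 \Gamma=\sum\hat A_i^*Z\hat A_i=(X+\eta^*(Y))\oplus(Y+\eta(X)).
\]
Since $\det Z\leq\det X\det Y$, with equality for block diagonal $Z$, we get $\capa(\hat A)=e^{2\Psi(1)}$.

Choose $Z$ with $\det\Gamma/\det Z\leq2\capa(\hat A)$, and put $B_i=Z^{1/2}\hat A_i\Gamma^{-1/2}$. Then $\capa(B)=\capa(\hat A)\det Z/\det\Gamma$. So $B$ belongs to
\[
 \mathcal K=\Bigl\{B:\ \sum B_i^*B_i=I,\ \capa(B)\geq\tfrac12\Bigr\}.
\]
This set depends only on $r$ and $t$. It is compact, because $\capa$ is an infimum of continuous functions.

Every $B\in\mathcal K$ spans a space of non--commutative rank $d$. Otherwise all $B_i$ would map some $\mathcal V$ into a subspace $\mathcal W$ of smaller dimension. Testing with $\Pi_{\mathcal W^\perp}+\epsilon\Pi_{\mathcal W}$ and letting $\epsilon\to0$ would then give $\capa(B)=0$.

Apply Lemma \ref{lem:minor} with $k=d$. The largest modulus of a maximal minor at $q^0$, over all $|c_{i,a}|\leq1$, is a continuous positive function of $B\in\mathcal K$. It is therefore at least $1/K$. So for a suitable $c$, some coefficient in \eqref{eq:minor} has modulus at least $1/K$.

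By Lemma \ref{lem:phases}(b) there are points $z_{i,a}$, each in the square of side $h/2$ around the center of $\hat A_i$, at which this minor has modulus at least $h^K/K$. After a small perturbation they are independent over $\mathbb Q$. Let $M=\sum c_{i,a}B_i\otimes u_{i,a}$ and $\hat M=\sum c_{i,a}\hat A_i\otimes u_{i,a}$, with $q=q(z)$. By Lemma \ref{lem:det},
\[
 \log\Det\hat M=\log\Det M+\tfrac12\log\frac{\det\Gamma}{\det Z}\geq\Psi(1)-K(1+\log(1/h)).
\]
Identify $u_{i,a}$ with $U_{z_{i,a}}$. Then $\hat M=\left(\begin{smallmatrix}f_1&H_1^*\\H_2&f_2\end{smallmatrix}\right)$, where $\|f_1\|,\|f_2\|\leq d^2$ and both $H_1$ and $H_2$ have the form \eqref{eq:H0}. Fischer's inequality for $\hat M^*\hat M$ and \eqref{eq:JM} give
\begin{align*}
 2\log\Det\hat M&\leq\log\Det(f_1^*f_1+H_2^*H_2)+\log\Det(f_2^*f_2+H_1H_1^*)\\
 &\leq J_{H_2}(1)+J_{H_1}(1)+4d\log d .
\end{align*}
So one of $H_1$, $H_2$ can serve as $H_0$.
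\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
The upper bound follows from Lemma \ref{lem:upper} and \eqref{eq:white}.

For the lower bound, replace $\Sigma$ by the minorant in \eqref{eq:diffuse}. This does not increase $J$. The new total covariance is at least $\kappa\bar\Sigma$, so $\Psi$ decreases by at most $\frac d2\log(1/\kappa)$. By Lemma \ref{lem:szego}(b) we may take $R$ to be a square of side $h=\sqrt\Delta$. Absorbing $\sqrt s$ into the $A_j$ reduces the claim to $s=1$. Lemmas \ref{lem:transfer} and \ref{lem:witness} now give
\[
 \Psi(1)-J_\Sigma(1)\leq K(1+\log(1/\Delta)).
\]
Their constants do not depend on the $A_j$ or the $z_j$, so the bound is uniform in $s$ and $\Sigma$. The last assertion of the theorem follows from Lemma \ref{lem:upper}.
\end{proof}

\section{Conclusion}
For multi--antenna Rayleigh channels with a scattering density and channel knowledge at both ends, the capacity pre--log is the non--commutative rank of $\cA$. Water--filling in time and frequency has the correct pre--log exactly when this rank equals the commutative one. For $(\Delta,\kappa)$--diffuse channels, the formula \eqref{eq:psi} gives the capacity up to a gap that does not depend on the power, and that depends on the correlation only through $\kappa$. Our constant $K$ comes from a compactness argument, and we have not determined how it grows with the number of antennas.

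\end{document}
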